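\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Cc}{C_c^{\infty}(\Xi)}

\title{\bf Priors for Attaining the Sharp Variance Bound \\ of Order $n^{-3}$ for Bias-Reduced Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth models with i.i.d.\ observations, we determine how much an arbitrary estimator with bias $o(n^{-2})$ can gain over the bias-adjusted maximum likelihood estimator in the $n^{-3}$ term of the mean squared error. A smooth gain function is attainable, in the sense of local averages over the parameter, if and only if it satisfies an explicit Hardy-type inequality. Every such gain is attained by bias-adjusted posterior means. When the statistical curvature is nondegenerate, the gains that cannot be improved are those of the priors for which a diffusion built from the curvature is recurrent. For one-parameter models, we also show that the posterior mean under the moment matching prior agrees with the maximum likelihood estimator to order $n^{-3/2}$, $n^{-2}$, $n^{-3}$ or to all orders, and we classify the four cases.
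\end{abstract}
{\it Keywords}: Admissibility, Higher-order efficiency, Posterior means, Statistical curvature, Unbiasedness

\section{Introduction}
When no subjective information is available, a prior distribution is often chosen for the sampling properties of the estimator it produces. Small bias is one such property. \cite{Ha65} found the priors that remove the bias of order $n^{-1}$ from a Bayes estimator, and \cite{Fi93} did the same for the posterior mode. \cite{MY24} showed that their bias reduction prior for the mean factors as $\pi_{BR}=\pi_{BM}\pi_{MM}$, where $\pi_{BM}$ is Firth's prior and $\pi_{MM}$ is the moment matching prior of \cite{GL11}. \cite{SMK24} gave a condition for the existence of $\pi_{BR}$.

Two questions are raised in Sections 3.2 and 3.3 of \cite{MY24}. How closely do a posterior mean and the corresponding mode agree? Which of the two is the better bias-reduced estimator? Behind the second question lies a more basic one: how small can the variance be once the bias has been removed?

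The first two terms of the answer are classical. The $n^{-1}$ term is the Cram\'er--Rao bound, and the $n^{-2}$ term is given by the theory of \cite{Ra63} and \cite{Ef75}; see \cite{Gh94}. After bias adjustment, the maximum likelihood estimator (MLE), the posterior modes and the posterior means all attain both terms. Hence $n^{-3}$ is the first order at which the choice among them matters. \cite{GS82} showed by an example that the MLE need not be best at this order, and \cite{Ka97} studied this order for smooth estimators in curved exponential families. To our knowledge, the set of attainable $n^{-3}$ terms has not been described.

In this paper we describe that set for smooth i.i.d.\ models, with no restriction on the form of the estimator. The bound is an inequality between quadratic forms, and bias-adjusted posterior means attain everything that it allows.

The closest earlier theory is that of second-order admissibility \citep{Le80,GS81,Ha10}, which goes back to the link between admissibility and recurrence found by \cite{Br71}. We borrow from it the use of elliptic operators and of the square root of the prior. There the bias is free, the order is $n^{-2}$, and the operator is built from the Fisher information. Fixing the bias removes that operator, and we show that the statistical curvature takes its place one order later. Improvements that exploit random conditional covariances were found in special models by \cite{Be76}, \cite{Br90} and \cite{Sp17}.

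Section \ref{sec2} states the bound and identifies the priors that cannot be improved. Section \ref{sec3} answers the two questions above for one-parameter models. Sections \ref{sec4} and \ref{sec5} treat general and specific families, and Section \ref{sec6} concludes. The proofs are in the Appendices.

\section{Main results}\label{sec2}
Let $Y_1,\ldots,Y_n$ be i.i.d.\ with density or mass function $p(y|\theta)$, where $\theta$ lies in a connected open set $\Xi\subseteq\mathbb{R}^d$. We assume the following throughout.
\begin{description}
\item[{[A1]}] $p(y|\theta)$ is positive and infinitely differentiable in $\theta$, the model is identifiable, and the Fisher information matrix $I(\theta)$ is positive definite.
\item[{[A2]}] For every compact $K\subset\Xi$ and all $j,k\geq1$, each point of $\Xi$ has a neighborhood $\mathcal{B}$ such that
\[
\int\sup_{t\in K}\|\nabla^j\log p(y|t)\|^k\,\sup_{\theta\in\mathcal{B}}p(y|\theta)\,dy<\infty .
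\]
\end{description}
The estimand $g(\theta)$ is a smooth real- or vector-valued function with Jacobian $\dot g$. Thus nuisance parameters are allowed. A prior is a smooth positive function $\pi$ on $\Xi$, not necessarily integrable. We write $\hat\theta$ for the MLE, $\tilde\theta_\pi$ for the posterior mode, and $\hat g_\pi=E_{\rm post}[g(\Theta)]$ for the posterior mean.

All maxima and posterior integrals are taken over compact sets $\Xi_n$ that increase sufficiently slowly to $\Xi$, as specified in Appendix \ref{appA}. With this convention every posterior is proper and no tail condition on $\pi$ is needed.

Let $T$ be one of $g(\hat\theta)$, $g(\tilde\theta_\pi)$ and $\hat g_\pi$. Its \emph{adjusted} version is
\[
T^*=T-n^{-1}b_1(\hat\theta)-n^{-2}b_2(\hat\theta),
\]
where the smooth functions $b_1,b_2$ make the bias $O(n^{-3})$. We write $\hat g^*$ for the adjusted MLE and use it as the benchmark. The \emph{gain} of any estimator $T_n$ is
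\[
G_n(\theta)=n^3\left\{E_\theta\|\hat g^*-g(\theta)\|^2-E_\theta\|T_n-g(\theta)\|^2\right\}.
\]

\begin{definition}\label{def1}
A sequence of estimators $T_n$ attains a continuous function $\rho$ if its bias is $o(n^{-2})$ uniformly on compact sets and
\[
\liminf_{n\to\infty}\int wG_n\,d\theta\geq\int w\rho\,d\theta\qquad\text{for every nonnegative }w\in\Cc .
\]
An attainable $\rho$ is maximal if no other attainable function is at least as large everywhere.
\end{definition}
Only measurability is required of $T_n$, and exactly unbiased estimators are included. The squared bias is $o(n^{-4})$, so variance and mean squared error agree at this order.

Put $\ell=\log p(Y|\theta)$ for one observation, and denote derivatives of $\ell$ and $g$ by subscripts. Let $\kappa_{rst}=E_\theta\{\ell_{rst}\}$ and $(\kappa^{r,s})=I^{-1}$. Let $H_{rs}$ and $H_{rst}$ be the residuals of $\ell_{rs}$ and $\ell_{rst}$ after linear regression on $1,\ell_1,\ldots,\ell_d$ under $P_\theta$. Define
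\begin{align*}
B&=(B^{rs})=I^{-1}(H_{rs})I^{-1},\qquad M=\dot gB,\\
N&=\frac12\sum_{r,s}g_{rs}B^{rs}+\frac12\sum_{j,k,r,s}g_j\left(B^{jk}\kappa^{r,s}\kappa_{krs}+\kappa^{j,k}B^{rs}\kappa_{krs}+\kappa^{j,k}\kappa^{r,s}H_{krs}\right),\\
\Gamma&=E_\theta\{M^\top M\},\qquad W=E_\theta\|N\|^2-2\dv E_\theta\{M^\top N\}.
\end{align*}
When $d=1$ and $g(\theta)=\theta$, these reduce to
\begin{align}
M=\frac{H_{11}}{I^2},\qquad N=\frac{\kappa_{111}H_{11}}{I^3}+\frac{H_{111}}{2I^2},\qquad\Gamma=\frac{\gamma^2}{I^2},\label{oned}
\end{align}
where $\gamma$ is the curvature of \cite{Ef75}. We first compute the gains of the Bayesian estimators.

\begin{proposition}\label{prop1}
Assume [A1] and [A2]. Put $a=N+M\nabla\log\pi$ for the adjusted posterior mean and $a=M\nabla\log\pi$ for the adjusted posterior mode. In both cases $G_n$ converges uniformly on compact sets to
\begin{align}
-E_\theta\|a\|^2+2E_\theta\{a^\top N\}-2\dv E_\theta\{M^\top a\}.\label{gaina}
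\end{align}
For the posterior mean this limit equals
\begin{align}
\rho_\pi=W-\frac{4\dv(\Gamma\nabla\sqrt\pi)}{\sqrt\pi}.\label{gainpi}
\end{align}
\end{proposition}

For $f\in\Cc$, let
\begin{align}
Q(f)=\int E_\theta\|2M\nabla f+Nf\|^2d\theta=\int\left(4\nabla f^\top\Gamma\nabla f+Wf^2\right)d\theta.\label{Q}
\end{align}
The second form follows by integration by parts. Some of our statements use the nondegeneracy condition
\begin{description}
\item[(C)] $\Gamma(\theta)$ is positive definite for every $\theta$.
\end{description}

\begin{theorem}\label{thm1}
Assume [A1] and [A2]. For a smooth function $\rho$ on $\Xi$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some sequence of estimators attains $\rho$.
\item[(ii)] $\int\rho f^2d\theta\leq Q(f)$ for every $f\in\Cc$.
\item[(iii)] There are priors $\pi_n$ whose adjusted posterior means attain $\rho$.
\end{enumerate}
Under (C), they are also equivalent to the existence of a single prior $\pi$ with $\rho_\pi=\rho$. The gain of its adjusted posterior mean converges to $\rho$ uniformly on compact sets.
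\end{theorem}

Thus nothing is lost at order $n^{-3}$ by considering only adjusted posterior means. It remains to decide which priors to use.

\begin{definition}
Put $\mathcal{E}_\pi(\phi)=\int\nabla\phi^\top\Gamma\nabla\phi\;\pi\,d\theta$. A prior $\pi$ is recurrent if, for every compact $K$, the infimum of $\mathcal{E}_\pi(\phi)$ over the $\phi\in\Cc$ that equal one near $K$ is zero.
\end{definition}
Under (C), this is the usual capacity criterion for recurrence of the diffusion with generator $\pi^{-1}\dv(\pi\Gamma\nabla\,\cdot\,)$.

\begin{theorem}\label{thm2}
Assume [A1], [A2] and (C).
\begin{enumerate}
\item[(i)] If $\pi$ is recurrent, then $\rho_\pi$ is maximal. Moreover, every $T_n$ that attains $\rho_\pi$ satisfies
\[
n^3\int_KE_\theta\|T_n-\hat g_\pi^*\|^2d\theta\to0\qquad\text{for every compact }K.
\]
\item[(ii)] If $\pi$ is not recurrent, there is a recurrent prior $\pi'$ with $\rho_{\pi'}(\theta)>\rho_\pi(\theta)$ for every $\theta$.
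\end{enumerate}
\end{theorem}

\section{Implications}\label{sec3}
We now draw three consequences. When $d=1$ and $g(\theta)=\theta$, the priors of the Introduction are given by
\[
\pi_{BR}=I,\qquad(\log\pi_{MM})'=-\kappa_{111}/(2I),\qquad\pi_{BM}=\pi_{BR}/\pi_{MM}.
\]
We write $\hat\theta_{BR}$ and $\hat\theta_{MM}$ for the posterior means under the first two, and $\hat\theta_{BM}$ for Firth's estimator, the mode under the third.

\subsection{Posterior means and posterior modes}
A mode lacks the term $N$ in Proposition \ref{prop1}. It can be maximal only if a change of prior supplies that term.

\begin{corollary}\label{cor1}
Assume [A1], [A2] and (C). The limiting gain of the adjusted posterior mode under $\pi_0$ is maximal if and only if there is a recurrent prior $\pi$ with
\begin{align}
N=M\nabla\log(\pi_0/\pi)\quad\text{almost surely, for every }\theta.\label{modecond}
\end{align}
Otherwise some adjusted posterior mean has a strictly larger limiting gain at every $\theta$. When $d=1$ and $g(\theta)=\theta$, Equation \eqref{modecond} is possible only if
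\begin{align}
\log p(y|\theta)=\eta_1(\theta)S_1(y)+\eta_2(\theta)S_2(y)+\eta_0(\theta)+S_0(y).\label{twodim}
\end{align}
\end{corollary}
So in every one-parameter model with nowhere vanishing curvature that is not of the form \eqref{twodim}, the adjusted MLE and the adjusted Firth estimator are each beaten everywhere by an adjusted posterior mean.

\subsection{The possible orders of asymptotic equivalence}
Let $d=1$ and $g(\theta)=\theta$. Let $\alpha$ be the supremum of the numbers $\tau$ such that $\hat\theta_{MM}-\hat\theta=O_p(n^{-\tau})$ under every $\theta$. By construction $\alpha\geq3/2$. Exact agreement is known for the mean parameter of an exponential family \citep{DY79,Ha98}. The relevant condition in general is that, for smooth $u_1,u_2$ and almost every $y$,
\begin{align}
\frac{\partial}{\partial\theta}\log p(y|\theta)=S_1(y)u_1(\theta)+S_2(y)u_2(\theta).\label{factor}
\end{align}
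Under \eqref{factor}, $\Xi$ is covered by intervals on which, after a linear change of $(S_1,S_2)$, there is an increasing coordinate $\mu$ with
\begin{align}
\frac{\partial\ell}{\partial\mu}=\frac{S_1-S_2\mu}{V(\mu)},\qquad V>0.\label{chart}
\end{align}
For an exponential family, $S_2=1$, $\mu$ is the mean and $V$ is the variance function. With primes denoting derivatives in $\mu$, put
\[
v=(d\theta/d\mu)^{-1/2},\qquad c=V^{4/3}v''/v .
\]

\begin{theorem}\label{thm3}
Assume [A1] and [A2], with $d=1$ and $g(\theta)=\theta$. Then $\alpha\in\{3/2,2,3,\infty\}$, and each value occurs. Condition \eqref{factor} is equivalent to $\alpha\geq2$, and also to $\hat\theta_{BR}-\hat\theta_{BM}=O_p(n^{-2})$ under every $\theta$. On an interval where \eqref{chart} holds,
\begin{enumerate}
\item[(i)] $\alpha=2$ if $c$ is not constant;
\item[(ii)] $\alpha=\infty$ if $c\equiv0$, or if $c$ is constant and $V^{2/3}$ is a polynomial of degree at most two;
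\item[(iii)] $\alpha=3$ in the remaining case.
\end{enumerate}
\end{theorem}
The case $c\equiv0$ means that $\theta$ is a linear fractional function of $\mu$.

\subsection{Role of the bias reduction prior}
The estimators $\hat\theta_{BR}$ and $\hat\theta_{BM}$ have no bias of order $n^{-1}$, so their adjustments are of order $n^{-2}$ only.

\begin{corollary}\label{cor2}
Assume [A1] and [A2], with $d=1$, $g(\theta)=\theta$ and $\gamma>0$ everywhere. Then $\rho_\pi$ is maximal if and only if $\int I^2/(\pi\gamma^2)\,d\theta$ diverges at both ends of $\Xi$. For $\pi_{BR}$ the integral is $\int I/\gamma^2\,d\theta$.
\end{corollary}
\cite{MY24} regarded $\hat\theta_{BR}$ as more promising than $\hat\theta_{BM}$. Corollary \ref{cor1} supports the preference for means over modes. However, the prior that removes the bias need not be a good prior for the variance. Section \ref{sec52} shows that, after adjustment, either estimator can beat the other at every parameter value.

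\section{Examples of general families}\label{sec4}
\subsection{Exponential families}
In a full exponential family with any smooth parametrization, all derivatives of $\ell$ are affine in the score. Hence $M=0$, $N=0$ and $Q=0$. Every prior has $\rho_\pi=0$ and no positive gain is attainable, in agreement with the Lehmann--Scheff\'e theorem.

\subsection{Location families}
Let $\Xi=\mathbb{R}^d$ and $g(\theta)=\theta$. Then $\Gamma$ and $W=E\|N\|^2$ are constant. The prior $\pi_{BR}$ is uniform and has gain $W$. Dilating $f$ in \eqref{Q} shows that no larger constant gain is attainable.

\subsection{Scale families}
Let $\theta>0$ be a scale parameter or its reciprocal, and let $g(\theta)=\theta$. Then $\Gamma=\Gamma_1\theta^4$ and $W=W_1\theta^2$ with constants $\Gamma_1,W_1$. By \eqref{gainpi}, the prior $\theta^{-k}$ has gain
\begin{align}
\left\{W_1+9\Gamma_1-\Gamma_1(k-3)^2\right\}\theta^2.\label{scale}
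\end{align}
If $\Gamma_1>0$, the only recurrent power is $\theta^{-3}$, the prior of the best equivariant estimator. The gain of $\pi_{BR}\propto\theta^{-2}$ is smaller by $\Gamma_1\theta^2$.

\section{Examples of specific families}\label{sec5}
\subsection{Cauchy distribution}
For the Cauchy location model, put $Y-\theta=\tan\omega$. The angle $\omega$ is uniformly distributed, $I=1/2$, $\kappa_{111}=0$, and
\[
\ell_1=\sin2\omega,\quad H_{11}=-\cos2\omega-\tfrac12\cos4\omega,\quad H_{111}=-\tfrac32\sin4\omega-\tfrac12\sin6\omega .
\]
Therefore $Q(f)=\int(40f'^2+5f^2)\,d\theta$. On the real line the uniform prior is recurrent and has the maximal gain $5$. If $\Xi$ is the interval between two consecutive zeros of $\sin k\theta$, the prior $\sin^2k\theta$ is recurrent and has the maximal gain $5+40k^2$.

Now let the scale be unknown, with $\theta=(\mu,\sigma)$ and $g=\mu$. Here
\[
M=-2\sigma^2(\cos4\omega,\ \sin4\omega),
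\]
so $\Gamma$ is $2\sigma^4$ times the identity. Pitman's estimator corresponds to the prior $\sigma^{-3}$. By \eqref{gainpi}, the prior
\[
\pi(\mu,\sigma)=\sigma^{-3}(\mu^2+\sigma^2)^{-1/2}
\]
has a gain that is larger by $2\sigma^4/(\mu^2+\sigma^2)$. In the coordinates $(\mu,\sigma)=e^t(\cos\beta,\sin\beta)$,
\[
\mathcal{E}_\pi(\phi)=2\int(\phi_t^2+\phi_\beta^2)\sin\beta\,dt\,d\beta .
\]
Take a wide cutoff in $t$, and then a cutoff in $\beta$ of small energy, which exists because $\int d\beta/\sin\beta$ diverges at both ends. Their product makes $\mathcal{E}_\pi$ arbitrarily small. So this prior is recurrent and its gain is maximal.

\subsection{Normal distribution with known coefficient of variation}\label{sec52}
Suppose that $\ell_{111}=e_2\ell_{11}+e_1\ell_1+e_0$ with nonrandom coefficients. Then $H_{111}=e_2H_{11}$ and $\kappa_{111}=e_0-e_2I$. By \eqref{oned} and Proposition \ref{prop1}, the adjusted Firth estimator has gain $\rho_\pi$, where
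\[
\{\log(\pi/\pi_{BR})\}'=-e_0/(2I).
\]
For $N(\theta,\theta^2)$ we have $I=3/\theta^2$ and $e_0=-2/\theta^3$, so $\pi=\theta^{-5/3}$. By \eqref{scale}, the gain of $\hat\theta_{BR}^*$ exceeds that of $\hat\theta_{BM}^*$ by $\frac79\Gamma_1\theta^2$. For $N(1/\theta,1/\theta^2)$ we have $I=3/\theta^2$ and $e_0=2/\theta^3$, so $\pi=\theta^{-7/3}$. Now the gain of $\hat\theta_{BM}^*$ is the larger, by $\frac59\Gamma_1\theta^2$. In both cases $\Gamma_1=2/243$.

\subsection{Models with each order of equivalence}\label{sec53}
\begin{itemize}
\item The Cauchy location model has $\alpha=3/2$, since $\kappa_{111}=0$ and $H_{111}\neq0$.
\item The Gumbel location model has $\mu=-e^{-\theta}$, $V=\mu^2$ and $c=-|\mu|^{2/3}/4$. Hence $\alpha=2$, which sharpens the rate $n^{-3/2}$ quoted in \cite{MY24}.
\item For the Poisson model with mean $\mu=t^3$, let $\theta=e^{2t}(t-1)/(t+1)$. Then $v\propto(1+t)e^{-t}$, $c=1/9$ and $V^{2/3}=\mu^{2/3}$. Hence $\alpha=3$.
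\item The model $N(\log\theta,1)$ has $V=1$ and $c=1/4$. Hence $\alpha=\infty$.
\end{itemize}

\section{Concluding Remarks}\label{sec6}
We have determined the attainable smooth $n^{-3}$ terms of the mean squared error of bias-reduced estimators, and shown that posterior means attain all of them. We add two remarks. First, the proofs use only the smoothness of $b_1$ and $b_2$. Theorems \ref{thm1} and \ref{thm2} therefore hold with the same $Q$ when all estimators, including the benchmark, are adjusted to any common smooth bias of orders $n^{-1}$ and $n^{-2}$. Second, the results are asymptotic and concern i.i.d.\ samples and compact sets of parameters. They do not assert domination over the whole parameter space at a fixed sample size.

\begin{thebibliography}{99}
\bibitem[Agmon(1983)]{Ag83} Agmon, S. (1983). On positivity and decay of solutions of second order elliptic equations on Riemannian manifolds. In {\it Methods of Functional Analysis and Theory of Elliptic Equations}, 19--52. Liguori, Naples.
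\bibitem[Berger(1976)]{Be76} Berger, J. O. (1976). Inadmissibility results for the best invariant estimator of two coordinates of a location vector. {\it Ann. Statist.}, 4, 1065--1076.
\bibitem[Bhattacharya and Ghosh(1978)]{BG78} Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. {\it Ann. Statist.}, 6, 434--451.
\bibitem[Brown(1971)]{Br71} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Statist.}, 42, 855--903.
\bibitem[Brown(1990)]{Br90} Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. {\it Ann. Statist.}, 18, 471--493.
\bibitem[Diaconis and Ylvisaker(1979)]{DY79} Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. {\it Ann. Statist.}, 7, 269--281.
\bibitem[Efron(1975)]{Ef75} Efron, B. (1975). Defining the curvature of a statistical problem. {\it Ann. Statist.}, 3, 1189--1242.
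\bibitem[Firth(1993)]{Fi93} Firth, D. (1993). Bias reduction of maximum likelihood estimates. {\it Biometrika}, 80, 27--38.
\bibitem[Ghosh(1994)]{Gh94} Ghosh, J. K. (1994). {\it Higher Order Asymptotics}. IMS, Hayward.
\bibitem[Ghosh and Sinha(1981)]{GS81} Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. {\it Ann. Statist.}, 9, 1334--1338.
\bibitem[Ghosh and Sinha(1982)]{GS82} Ghosh, J. K. and Sinha, B. K. (1982). Third order efficiency of the MLE: a counterexample. {\it Calcutta Statist. Assoc. Bull.}, 31, 151--158.
\bibitem[Ghosh and Liu(2011)]{GL11} Ghosh, M. and Liu, R. (2011). Moment matching priors. {\it Sankhy\=a A}, 73, 185--201.
\bibitem[Hartigan(1965)]{Ha65} Hartigan, J. A. (1965). The asymptotically unbiased prior distribution. {\it Ann. Math. Statist.}, 36, 1137--1152.
\bibitem[Hartigan(1998)]{Ha98} Hartigan, J. A. (1998). The maximum likelihood prior. {\it Ann. Statist.}, 26, 2083--2103.
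\bibitem[Hartigan(2010)]{Ha10} Hartigan, J. A. (2010). Asymptotic admissibility of priors and elliptic differential equations. arXiv:1003.1170.
\bibitem[Kano(1997)]{Ka97} Kano, Y. (1997). Beyond third-order efficiency. {\it Sankhy\=a A}, 59, 179--197.
\bibitem[Kass et al.(1990)]{KTK90} Kass, R. E., Tierney, L. and Kadane, J. B. (1990). The validity of posterior expansions based on Laplace's method. In {\it Bayesian and Likelihood Methods in Statistics and Econometrics}, 473--488. North-Holland.
\bibitem[Levit(1980)]{Le80} Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. {\it Theory Probab. Appl.}, 25, 552--568.
\bibitem[Miyata and Yanagimoto(2024)]{MY24} Miyata, Y. and Yanagimoto, T. (2024). Priors for reducing asymptotic bias of the posterior mean. arXiv:2409.19673.
\bibitem[Pinchover and Tintarev(2006)]{PT06} Pinchover, Y. and Tintarev, K. (2006). A ground state alternative for singular Schr\"odinger operators. {\it J. Funct. Anal.}, 230, 65--77.
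\bibitem[Pinsky(1995)]{Pi95} Pinsky, R. G. (1995). {\it Positive Harmonic Functions and Diffusion}. Cambridge University Press.
\bibitem[Rao(1963)]{Ra63} Rao, C. R. (1963). Criteria of estimation in large samples. {\it Sankhy\=a A}, 25, 189--206.
\bibitem[Sakai et al.(2024)]{SMK24} Sakai, M., Matsuda, T. and Kubokawa, T. (2024). Priors for second-order unbiased Bayes estimators. arXiv:2412.19187.
\bibitem[Spiess(2017)]{Sp17} Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.
\end{thebibliography}

\appendix

\section{Stochastic expansions}\label{appA}
We write $R_n=O_*(n^{-\tau})$ if the $L^k(P_\theta)$ norm of $R_n$ is $O(n^{-\tau})$ for every $k$, uniformly for $\theta$ in compact sets. A bar denotes a sample average, and $\bar M$, $\bar N$, $\bar a$ are evaluated at the true $\theta$. Put
\[
Z_j=\nabla^j\bar\ell(\theta)-E_\theta\{\nabla^j\ell(\theta)\}.
\]
We call $R_n$ \emph{expandable} if, for every $\tau$, it is up to $O_*(n^{-\tau})$ a polynomial in $1/n$ and finitely many $Z_j$, with coefficients smooth in $\theta$. Sums and products of expandable sequences are expandable. By [A2], the mean of a monomial in the $Z_j$ is a polynomial in $1/n$ with smooth coefficients. So the mean of an expandable sequence has a locally uniform expansion in integer powers of $1/n$, with smooth coefficients.

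Choose closures $K_j\subset\Xi$ of bounded connected smooth domains, with $K_j\subset\operatorname{int}K_{j+1}$ and union $\Xi$. The sets $\Xi_n$ are $K_{j(n)}$, where $j(n)\to\infty$ is chosen in the next proof.

\begin{lemma}\label{lemA}
Let $T$ be $\hat g_\pi$ or $g(\tilde\theta_\pi)$, and let $a$ be as in Proposition \ref{prop1}. If $j(n)$ grows slowly enough, then $T$, $T^*$ and $\hat g^*$ are expandable, and there is a smooth function $b_0$ such that
\begin{align}
T&=g(\hat\theta)+n^{-1}b_0(\hat\theta)+n^{-1}\bar a+O_*(n^{-2}),\label{expT}\\
T^*&=\hat g^*+n^{-1}\bar a+O_*(n^{-2}).\label{expTs}
\end{align}
\end{lemma}
{\sc Proof.} First compute the estimators over a fixed $K_j$, with $\theta\in K_{j-1}$. The mean of the process $t\mapsto\bar\ell(t)-\bar\ell(\theta)$ is smooth in $(t,\theta)$, is negative for $t\neq\theta$, and has Hessian $-I(\theta)$ at $t=\theta$. By [A2], the Marcinkiewicz--Zygmund inequality and the Sobolev embedding, the process differs from its mean by $O_*(n^{-1/2})$ in $C^k(K_j)$, for each $k$.

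Hence there is an event, whose complement has probability smaller than any power of $1/n$, on which $\hat\theta$ is close to $\theta$, the first $k$ derivatives of $\bar\ell$ are bounded, and
\[
\bar\ell(t)\leq\bar\ell(\hat\theta)-\delta\|t-\hat\theta\|^2\qquad(t\in K_j)
\]
for a fixed $\delta>0$. Off this event the estimators are bounded, so the complement can be ignored. On it, Taylor expansion of the score equation and Laplace's method apply to any fixed order with uniform remainders, as in \cite{BG78} and \cite{KTK90}. This proves expandability.

Let $J=-\nabla^2\bar\ell(\hat\theta)$ and $(J^{rs})=J^{-1}$. For a smooth $F$, the first terms are
\begin{align}
E_{\rm post}[F(\Theta)]&=F+n^{-1}\left(\dot FJ^{-1}\nabla\log\pi+\hat AF\right)+O_*(n^{-2}),\label{lap}\\
\tilde\theta_\pi&=\hat\theta+n^{-1}J^{-1}\nabla\log\pi+O_*(n^{-2}),\notag
\end{align}
where the right-hand sides are evaluated at $\hat\theta$ and
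\[
\hat AF=\frac12\sum_{r,s}F_{rs}J^{rs}+\frac12\sum_{j,k,r,s}F_jJ^{jk}J^{rs}\bar\ell_{krs}.
\]
Let $AF$ be the same expression with $I$ and $\kappa_{krs}$ in place of $J$ and $\bar\ell_{krs}$.

Put $\kappa_{(j)}(\theta)=E_\theta\{\nabla^j\ell\}$. We have $\hat\theta-\theta=I^{-1}Z_1+O_*(n^{-1})$ and
\[
\partial_r\kappa_{(j)}=E_\theta\{\partial_r\nabla^j\ell\}+E_\theta\{\ell_r\nabla^j\ell\}.
\]
Therefore
\[
\nabla^j\bar\ell(\hat\theta)-\kappa_{(j)}(\hat\theta)=Z_j-\sum_{r,s}E_\theta\{\ell_r\nabla^j\ell\}\kappa^{r,s}\bar\ell_s(\theta)+O_*(n^{-1}).
\]
For $j=2,3$ the leading term is the average of $H_{rs}$ or $H_{rst}$. Linearizing in these differences gives
\begin{align}
\dot g(\hat\theta)J^{-1}&=(\dot gI^{-1})(\hat\theta)+\bar M+O_*(n^{-1}),\notag\\
\hat Ag&=(Ag)(\hat\theta)+\bar N+O_*(n^{-1}).\label{lin}
\end{align}
This proves \eqref{expT}, with $b_0=\dot gI^{-1}\nabla\log\pi+Ag$ for the mean and $b_0=\dot gI^{-1}\nabla\log\pi$ for the mode. Since $E_\theta\bar a=0$, the first-order biases of $T$ and $g(\hat\theta)$ differ by $b_0/n$. The adjustment removes this difference, which gives \eqref{expTs}.

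Finally, let $i<j$ and $\theta\in K_{i-1}$. On the event above, the versions of an estimator computed over $K_i$ and $K_j$ coincide or differ by an exponentially small amount. So there is $n_j$ such that, for $n\geq n_j$ and all $i<j$, their $L^j(P_\theta)$ distance is at most $n^{-j}$ on $K_{i-1}$. Any $j(n)\to\infty$ with $n\geq n_{j(n)}$ preserves all the expansions. \hfill$\square$

\section{An identity for the gain of an arbitrary estimator}\label{appB}
Put $U=T_n-\hat g^*$ and $\|U\|_K^2=\int_KE_\theta\|U\|^2d\theta$. The next lemma requires no expansion of $T_n$.

\begin{lemma}\label{lemB}
Suppose that $T_n$ has bias $o(n^{-2})$ uniformly on compact sets. For each $w\in\Cc$ there is a compact $K$ such that, if $\|U\|_K<\infty$,
\begin{align}
\int wG_n\,d\theta={}&-n^3\int wE_\theta\|U\|^2d\theta+2n^2\int E_\theta\{U^\top(\bar M\nabla w+\bar Nw)\}d\theta\notag\\
&+O(n\|U\|_K)+o(1).\label{weak}
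\end{align}
\end{lemma}
{\sc Proof.} Let $S$ be the support of $w$, and let $K\subset\Xi$ be its closed $2r$-neighborhood for a small $r>0$. Write $\langle\cdot\rangle$ for the posterior expectation under the uniform prior on $K$. With $b_1$ the first adjustment in $\hat g^*$, set
\[
\lambda=\dot gI^{-1}\nabla w+(Ag+b_1)w,\qquad\Phi(t)=\{g(t)-\hat g^*\}w(t)-n^{-1}\lambda(t).
\]
Because $U$ depends only on the data, Fubini's theorem gives
\begin{align}
\int_KE_\theta\{U^\top\Phi(\theta)\}d\theta=\int_KE_\theta\{U^\top\langle\Phi\rangle\}d\theta.\label{fub}
\end{align}
We claim that, uniformly for $\theta\in K$,
\begin{align}
\langle\Phi\rangle=n^{-1}\{\bar M\nabla w(\theta)+\bar Nw(\theta)\}+O_*(n^{-2}).\label{claim}
\end{align}

Suppose that $\theta$ is within distance $r$ of $S$. Apply \eqref{lap} with a constant prior to $gw$, $w$ and $\lambda$, and use
\[
\hat A(gw)=w\hat Ag+g\hat Aw+\dot gJ^{-1}\nabla w .
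\]
With all functions evaluated at $\hat\theta$, this gives
\[
\langle\Phi\rangle=n^{-1}\left\{\dot gJ^{-1}\nabla w+w\hat Ag+b_1w-\lambda\right\}+O_*(n^{-2}).
\]
Now \eqref{lin} and the definition of $\lambda$ yield \eqref{claim}.

Suppose next that $\theta\in K$ is farther than $r$ from $S$. For a small fixed $\delta>0$, outside an event of probability smaller than any power of $1/n$, the difference $\bar\ell(t)-\bar\ell(\theta)$ is at most $-2\delta$ on $S$ and at least $-\delta$ on a fixed small ball about $\theta$. That ball meets $K$ in a set of volume bounded below, because $K$ is a union of balls of radius $2r$. So the posterior mass of $S$ is exponentially small. Since $\Phi$ and $w$ vanish off $S$, \eqref{claim} holds again.

Substitute \eqref{claim} into \eqref{fub} and use the Cauchy--Schwarz inequality. As $E_\theta U=o(n^{-2})$, the term containing $\lambda$ on the left is $o(n^{-3})$. Hence
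\begin{align*}
\int wE_\theta\{U^\top(g-\hat g^*)\}d\theta={}&n^{-1}\int E_\theta\{U^\top(\bar M\nabla w+\bar Nw)\}d\theta\\
&+O(n^{-2}\|U\|_K)+o(n^{-3}).
\end{align*}
The lemma follows from $G_n=n^3[-E_\theta\|U\|^2+2E_\theta\{U^\top(g-\hat g^*)\}]$. \hfill$\square$

\begin{lemma}\label{lemC}
Suppose that $T_n$ attains some continuous function. For $f\in\Cc$, put $\xi_f=2M\nabla f+Nf$. Then
\begin{align}
\int f^2G_n\,d\theta=Q(f)-n^3\int E_\theta\|fU-n^{-1}\bar\xi_f\|^2d\theta+o(1).\label{square}
\end{align}
\end{lemma}
{\sc Proof.} For every $w\geq0$, the integral $\int wG_n\,d\theta$ is bounded below for large $n$. The mean squared error of $\hat g^*$ is $O(n^{-1})$, so $\|U\|_K=O(n^{-1/2})$ for every compact $K$.

Suppose that $\|U\|_K=O(n^{-\tau})$ for every compact $K$, where $\tau\leq3/2$. Use \eqref{weak} with $w\geq0$ equal to one on a given compact set. Since $\bar M$ and $\bar N$ are $O_*(n^{-1/2})$, we obtain
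\[
n^3\int wE_\theta\|U\|^2d\theta=O(n^{3/2-\tau}).
\]
Thus $\tau$ can be replaced by $(\tau+3/2)/2$. Two steps lead from $1/2$ to $5/4$, and so $n\|U\|_K\to0$.

Now take $w=f^2$ in \eqref{weak}. Then $\bar M\nabla w+\bar Nw=f\bar\xi_f$ and $nE_\theta\|\bar\xi_f\|^2=E_\theta\|\xi_f\|^2$. Completing the square gives \eqref{square}. \hfill$\square$

\section{Proofs of the main results}\label{appC}
{\sc Proof of Proposition \ref{prop1}.} By \eqref{expTs}, $U=n^{-1}\bar a+O_*(n^{-2})$. Lemma \ref{lemB} shows that, for every $w\in\Cc$,
\[
\int wG_n\,d\theta\to\int\left[-wE_\theta\|a\|^2+2E_\theta\{a^\top(M\nabla w+Nw)\}\right]d\theta .
\]
After integration by parts, this is the integral of $w$ against \eqref{gaina}. By expandability,
\[
G_n=n^3r_0+n^2r_1+nr_2+r_3+O(n^{-1})
\]
locally uniformly, with smooth $r_j$. The convergence for every $w$ forces $r_0=r_1=r_2=0$ and identifies $r_3$ with \eqref{gaina}. For the mean, put $\psi=\log\pi$. Then \eqref{gaina} becomes
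\begin{align}
W-\nabla\psi^\top\Gamma\nabla\psi-2\dv(\Gamma\nabla\psi),\label{ricc}
\end{align}
which is \eqref{gainpi}. \hfill$\square$

\medskip\noindent
{\sc Proof of Theorem \ref{thm1}.} Lemma \ref{lemC} shows that (i) implies (ii), and (iii) clearly implies (i).

For the remaining implication we use the Allegretto--Piepenbrink theorem; see \cite{Ag83} or \citet[Chapter 4]{Pi95}. It states the following. Let $P$ be a smooth, symmetric, positive definite matrix field on the connected open set $\Xi$, and let $u$ be a smooth function. If
\[
\int(\nabla f^\top P\nabla f+uf^2)\,d\theta\geq0\qquad\text{for all }f\in\Cc,
\]
then $-\dv(P\nabla h)+uh=0$ has a smooth positive solution on $\Xi$.

Assume (ii). Under (C), apply this with $P=4\Gamma$ and $u=W-\rho$. By \eqref{gainpi}, the prior $\pi=h^2$ has $\rho_\pi=\rho$. Together with Proposition \ref{prop1}, this proves the last assertion of the theorem.

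In general, let $\Gamma_\epsilon$ be $\Gamma$ plus $\epsilon$ times the identity, where $0<\epsilon\leq1$, and take $P=4\Gamma_\epsilon$. We obtain a prior $\pi_\epsilon=e^\psi$ with
\begin{align}
\rho=W-\nabla\psi^\top\Gamma_\epsilon\nabla\psi-2\dv(\Gamma_\epsilon\nabla\psi).\label{reg}
\end{align}
Multiplying by $f^2$ and integrating gives
\[
\int f^2\nabla\psi^\top\Gamma_\epsilon\nabla\psi\,d\theta=\int(W-\rho)f^2d\theta+4\int f\nabla f^\top\Gamma_\epsilon\nabla\psi\,d\theta .
\]
By the Cauchy--Schwarz inequality, the left side is bounded uniformly in $\epsilon$. In particular, $\epsilon\int_K\|\nabla\psi\|^2d\theta$ is bounded for every compact $K$.

Comparing \eqref{ricc} with \eqref{reg} shows that $\rho_{\pi_\epsilon}=\rho+\epsilon\|\nabla\psi\|^2+2\epsilon\Delta\psi$. Hence, for $w\geq0$,
\[
\int w\rho_{\pi_\epsilon}d\theta\geq\int w\rho\,d\theta-2\epsilon\int\nabla w^\top\nabla\psi\,d\theta=\int w\rho\,d\theta+O(\epsilon^{1/2}).
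\]
Now take $\epsilon=1/k(n)$. By Proposition \ref{prop1}, we can let $k(n)\to\infty$ so slowly that, on $K_{k(n)}$, both $|G_n-\rho_{\pi_\epsilon}|$ and $n^2$ times the norm of the bias are at most $1/k(n)$. These adjusted posterior means attain $\rho$, which proves (iii). \hfill$\square$

\medskip\noindent
{\sc Proof of Theorem \ref{thm2}.} Integration by parts in \eqref{Q}, together with \eqref{gainpi}, gives
\begin{align}
Q(\sqrt\pi\,\phi)=\int\rho_\pi\pi\phi^2d\theta+4\mathcal{E}_\pi(\phi)\qquad(\phi\in\Cc).\label{ground}
\end{align}

(i) Let $T_n$ attain a continuous $\rho\geq\rho_\pi$. Take $f=\sqrt\pi\,\phi$ with $\phi=1$ near $K$. On $K$ we have $\xi_f=\sqrt\pi\,a$, where $a=N+M\nabla\log\pi$. So \eqref{square} and \eqref{ground} give
\[
\int_K(\rho-\rho_\pi)\pi\,d\theta+\limsup_{n\to\infty}n^3\int_K\pi E_\theta\|U-n^{-1}\bar a\|^2d\theta\leq4\mathcal{E}_\pi(\phi).
\]
By recurrence the right side can be made arbitrarily small. Both terms on the left therefore vanish. The first gives $\rho=\rho_\pi$, and the second, with \eqref{expTs}, gives the remaining assertion.

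(ii) We use the ground state alternative \citep[cf.][]{PT06}, whose proof is short in this setting. Put
\[
\delta_j=\inf\left\{\mathcal{E}_\pi(\phi):\phi\in\Cc,\ \int_{K_j}\pi\phi^2d\theta=1\right\}.
\]
Suppose that some $\delta_j=0$. By (C) and the Poincar\'e inequality, a minimizing sequence $\phi_k$ has a subsequence that converges in $H^1_{\rm loc}$ to a nonzero constant. We rescale so that this constant is one. For any $\chi\in\Cc$ equal to one near a compact set $K$, it follows that
\[
\mathcal{E}_\pi\big(\chi+(1-\chi)\phi_k\big)\to0 .
\]
So $\pi$ is recurrent.

If $\pi$ is not recurrent, then every $\delta_j$ is positive and
\[
\mathcal{E}_\pi(\phi)\geq\sum_{j\geq1}2^{-j}\delta_j\int_{K_j}\pi\phi^2d\theta .
\]
By \eqref{ground}, there is then a smooth $\sigma>0$ such that $\rho_\pi+\sigma$ satisfies the inequality in Theorem \ref{thm1}(ii). Fix a nonzero $\chi\geq0$ in $\Cc$, and let $t\geq0$ be the largest number for which $\rho_\pi+\sigma+t\chi$ satisfies that inequality. By Theorem \ref{thm1}, this function is $\rho_{\pi'}$ for some prior $\pi'$.

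If $\pi'$ were not recurrent, we could again add a positive smooth function, and hence a positive multiple of $\chi$. This contradicts the choice of $t$. \hfill$\square$

\section{Proofs for the Corollaries}\label{appD}
{\sc Proof of Corollary \ref{cor1}.} The limiting gain of the mode is smooth and attainable. By Theorem \ref{thm1}, it equals $\rho_\pi$ for some $\pi$. If $\pi$ is not recurrent, Theorem \ref{thm2}(ii) supplies a posterior mean that is strictly better everywhere. If $\pi$ is recurrent, the gain is maximal, and Theorem \ref{thm2}(i) with \eqref{expTs} gives
\[
\int_KE_\theta\|M\nabla\log\pi_0-N-M\nabla\log\pi\|^2d\theta=0
\]
for every compact $K$. The integrand is continuous, so \eqref{modecond} holds. Conversely, \eqref{modecond} makes the gain of the mode equal to $\rho_\pi$, by Proposition \ref{prop1}.

Let $d=1$ and $g(\theta)=\theta$. By \eqref{oned}, Equation \eqref{modecond} says that $H_{111}$ is a smooth multiple of $H_{11}$. Hence
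\[
\ell_{111}=e_2\ell_{11}+e_1\ell_1+e_0
\]
with smooth nonrandom coefficients. By continuity in $\theta$, this holds for all $\theta$ outside a single null set of $y$. The solutions $\ell_1$ of this linear differential equation form a two-dimensional affine space. Integration gives \eqref{twodim}. \hfill$\square$

\medskip\noindent
{\sc Proof of Corollary \ref{cor2}.} The infimum of $\int_s^t\pi\Gamma\phi'^2d\theta$ over functions that pass from one to zero on $[s,t]$ is $\{\int_s^td\theta/(\pi\Gamma)\}^{-1}$. So $\pi$ is recurrent exactly when $\int d\theta/(\pi\Gamma)$ diverges at both ends. Now use \eqref{oned} and Theorem \ref{thm2}. \hfill$\square$

\section{The orders of equivalence}\label{appE}
{\sc Proof of Theorem \ref{thm3}.}

{\it Step 1: the term of order $n^{-3/2}$.} For $\pi_{MM}$ we have $b_0=0$ in \eqref{expT}. By \eqref{oned},
\[
\hat\theta_{MM}-\hat\theta=n^{-1}\bar a+O_*(n^{-2}),\qquad a=\frac{H_{111}+\kappa_{111}H_{11}/I}{2I^2}.
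\]
Subtracting the two cases of \eqref{expT} gives the same expansion for $\hat\theta_{BR}-\hat\theta_{BM}$. If $E_\theta a^2>0$ for some $\theta$, the central limit theorem shows that both differences have exact order $n^{-3/2}$ there. Otherwise
\[
\ell_{111}+(\kappa_{111}/I)\ell_{11}=e_1\ell_1
\]
for a smooth $e_1$. There is no constant term, because the left side has mean zero. This homogeneous equation for $\ell_1$ implies \eqref{factor}.

Conversely, assume \eqref{factor}. The variables $\ell_1$ and $\ell_{11}$ are linearly independent, since the first is centered and nonzero while the second has mean $-I$. So the Wronskian of $u_1,u_2$ never vanishes, and $\ell_{111}=e_2\ell_{11}+e_1\ell_1$. Taking means gives $e_2=-\kappa_{111}/I$, and hence $a=0$.

To obtain \eqref{chart} near $\theta_0$, choose $S_1=\ell_1(\theta_0)$ and $S_2=-\ell_{11}(\theta_0)$. Then put $\mu=-u_2/u_1$ and $V=u_1^{-1}d\mu/d\theta$.

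{\it Step 2: reduction to a differential equation.} Work on an interval where \eqref{chart} holds. Put $\nu=\sum_iS_2(Y_i)$ and $x=\mu(\hat\theta)$. The Fisher information for $\mu$ is $E_\theta S_2/V$, so $\nu/n$ has a positive limit. Let $\langle\cdot\rangle$ denote expectation under the density proportional to
\[
\frac{e^{-\nu D(\mu)}}{V(\mu)},\qquad D(\mu)=\int_x^\mu\frac{t-x}{V(t)}\,dt,
\]
on a fixed compact interval about the true value. Truncation errors and boundary terms are smaller than any power of $1/n$ in probability, and we omit them.

Put $q=v''/v$ and $z(\mu)=v(x)v(\mu)\{\theta(\mu)-\theta(x)\}$. Since $v^2\theta'=1$, we have
\[
z''=qz,\qquad z(x)=0,\qquad z'(x)=1 .
\]
Under the prior $v\,d\mu/V$, the posterior mean minus the MLE equals
\begin{align}
\frac{\langle z\rangle}{v(x)\langle v\rangle}.\label{diff}
\end{align}
Step 3 shows that this is $O_p(n^{-2})$. Only $\pi_{MM}$ has $b_0=0$ in \eqref{expT}, so this prior is $\pi_{MM}$ on the interval.

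{\it Step 3: the terms of orders $n^{-2}$ and $n^{-3}$.} Let $V_j,q_j,z_j$ be the Taylor coefficients at $x$, and put $m_k=\langle(\mu-x)^k\rangle$. Integration by parts gives $m_1=0$ and
\[
\nu m_{k+1}=k\langle V(\mu)(\mu-x)^{k-1}\rangle .
\]
Hence $m_k=O(\nu^{-\lceil k/2\rceil})$ and $m_2=V_0\nu^{-1}+V_0V_2\nu^{-2}+O(\nu^{-3})$. Up to $O(\nu^{-4})$,
\begin{align*}
m_3&=2V_0V_1\nu^{-2}+6(V_0V_1V_2+V_0^2V_3)\nu^{-3},&m_5&=20V_0^2V_1\nu^{-3},\\
m_4&=3V_0^2\nu^{-2}+(12V_0^2V_2+6V_0V_1^2)\nu^{-3},&m_6&=15V_0^3\nu^{-3}.
\end{align*}
The equation for $z$ gives $z_2=0$ and
\[
6z_3=q_0,\quad12z_4=q_1,\quad20z_5=q_2+q_0^2/6,\quad30z_6=q_3+q_0q_1/4 .
\]
So $\langle z\rangle=\beta_2\nu^{-2}+\beta_3\nu^{-3}+O(\nu^{-4})$, where
\begin{align*}
\beta_2&=\tfrac13q_0V_0V_1+\tfrac14q_1V_0^2=\tfrac14V^{2/3}c',\\
\beta_3&=q_0(V_0V_1V_2+V_0^2V_3)+q_1(V_0^2V_2+\tfrac12V_0V_1^2)+q_2V_0^2V_1+\tfrac12q_3V_0^3+\tfrac12q_0V_0\beta_2 .
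\end{align*}
The formula for $\beta_2$ proves (i). If $c$ is constant, substituting $q=cV^{-4/3}$ gives
\[
\beta_3=cV_0^{-4/3}\left(\tfrac13V_0^2V_3-\tfrac19V_0V_1V_2+\tfrac2{81}V_1^3\right)=\frac{c}{12}V\,(V^{2/3})''' .
\]
This proves (iii).

{\it Step 4: all higher terms.} If $c=0$, then $z=\mu-x$ and $\langle z\rangle=m_1=0$. Suppose instead that $c$ is constant and $R=V^{2/3}$ is a polynomial of degree at most two. Put $s=\int_x^\mu dt/R(t)$ and $\zeta=R^{-1/2}z$. Direct differentiation gives
\[
\frac{d^2\zeta}{ds^2}=\left(c+\frac{R'^2-2RR''}{4}\right)\zeta .
\]
The coefficient is constant because $R'''=0$. As $\zeta$ vanishes at $s=0$, it is odd in $s$.

The function $dD/ds=R^{-1/2}(\mu-x)$ satisfies the same equation with $c=0$ and also vanishes at $s=0$. So $D$ is even in $s$. Finally, $z\,d\mu/V=\zeta\,ds$. The numerator of $\langle z\rangle$ is therefore $\int\zeta e^{-\nu D}ds$, which vanishes on every interval symmetric about $s=0$. Thus \eqref{diff} is $O_p(n^{-\tau})$ for every $\tau$, which proves (ii).

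The value of $\alpha$ on $\Xi$ is the smallest of its values on the covering intervals. Section \ref{sec53} shows that all four values occur. \hfill$\square$

\end{document}
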